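# Optimal Design for Active Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Items with known features are often ranked by asking an annotator to compare them in pairs. When the reward is linear in $d$ features, few comparisons suffice on average, but exact ranking in the worst case needs about one comparison per item. We determine the worst-case cost of approximate ranking, in which no inversion may exceed a fraction $\varepsilon$ of the reward range. For $d\ge3$ and $\varepsilon\le\min\{1/2,(\log d)^{-3}\}$, the optimal expected number of comparisons over arbitrarily large pools is
$$\Theta\!\left(\varepsilon^{-(1-2/d)}\Big(1+\frac{d}{\log(1/\varepsilon)}\Big)\right),$$
with absolute constants. The main tool is an optimal design for sign feedback: a set of pairs, of size independent of the pool, whose outcomes bound every reward difference along a predicted ranking. For larger $\varepsilon$, our bounds agree within a factor $O(\log\log d)$, and they are tight again once $\varepsilon\ge1/\log d$.

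## 1 Introduction

Recommender systems, search engines and reward models all order large collections of items from a small number of human comparisons. Features make this possible, because one answer says something about many items. Jamieson and Nowak (2011) studied this effect for $N$ items embedded in Euclidean space. For a uniformly random feasible ranking, they obtained a number of comparisons logarithmic in $N$. They also showed that some rankings need $N-1$ comparisons, even in the plane.

Their negative result concerns exact recovery, and it leaves the approximate problem open. If small inversions are tolerated, how many comparisons are needed for the worst pool and the worst reward? Later worst-case results find a single good item (Zhang et al., 2023), or sort integer rewards by exploiting exact ties (Cohen-Addad et al., 2025). For approximate ranking with real rewards, we know of no stated bound that is independent of $N$, apart from the $O(1/\varepsilon)^d$ bound obtained by sorting a cover of the pool.

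A related worst-case problem is studied by Scheid et al. (2024). For Bradley–Terry feedback, they apply the Kiefer–Wolfowitz theorem to the set of feature differences. This yields a few pairs whose labels control all pairs, however large the pool. Their argument estimates the size of a reward difference by repeating a duel, which is impossible when only signs are observed. We show that a design with the same uniform guarantee still exists. It comes from optimizing the volume of a truncated cone in place of the volume of an ellipsoid.

Our contributions are the following.

- We prove a design theorem for signs (Theorem 1). Its support size depends only on the dimension and the accuracy.
- We give an algorithm, **ODAR** (Optimal Design for Active Ranking), which always returns an $\varepsilon$-accurate ranking and attains the rate in the abstract (Theorem 2).
- We prove a matching lower bound (Theorem 3).

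For example, the worst-case cost is $\Theta(\varepsilon^{-1/3})$ in $\mathbb R^3$ and $\Theta(\varepsilon^{-1/2})$ in $\mathbb R^4$. Once $d\ge\log(1/\varepsilon)$, the rate becomes $d/(\varepsilon\log(1/\varepsilon))$. All our results concern the number of comparisons, and we make no claim about running time.

## 2 Setting

### 2.1 Background on Active Ranking

The learner knows a finite pool $\mathcal A\subset\mathbb R^d$, with $d\ge3$. Item $a$ has reward $r(a)=\langle\theta^\star,a\rangle$ for an unknown $\theta^\star$. We write
$$\mathcal B=\{a-a':a,a'\in\mathcal A\},\qquad R=\max_{b\in\mathcal B}\langle\theta^\star,b\rangle .$$
A comparison of two items of the pool returns the sign of $r(a)-r(a')$. We write $a\succ a'$ for the strict order by reward, with ties broken by a fixed enumeration of $\mathcal A$. One comparison decides whether $a\succ a'$.

Logarithms are natural unless a base is shown. All implicit constants are absolute.

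### 2.2 Ranking as a Dueling Problem

An ordering of $\mathcal A$ is **$\varepsilon$-accurate** if
$$r(a')-r(a)\le\varepsilon R\quad\text{whenever } a \text{ is placed before } a'.$$

This is a simple regret criterion. Call any subset of $\mathcal A$ a context, and let the learner play the first item of that context in its ordering. The ordering is $\varepsilon$-accurate exactly when the regret is at most $\varepsilon R$ in every context. The tolerance must be relative to $R$, since rescaling $\theta^\star$ changes no answer.

Let $Q(d,\varepsilon)$ be the minimax expected number of comparisons. The minimum is over randomized adaptive algorithms that always return an $\varepsilon$-accurate ordering. The maximum is over finite pools in $\mathbb R^d$ and all $\theta^\star$. Define
$$L=\log(1/\varepsilon),\qquad \Phi(d,\varepsilon)=\varepsilon^{-(1-2/d)}\,(1+d/L).$$

For the upper bounds we rescale so that $R\in\{0,1\}$. If $R=0$, every ordering is accurate. We also work in the span of $\mathcal B$. All estimates below remain valid when this span has dimension less than $d$.

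### 2.3 Parameter Estimation

Fix $\tau\in(0,1)$ and $\rho\in(0,e^{-2}]$, and set
$$h=\frac{\tau}{10d},\qquad \delta=\frac{\rho h}{2d},\qquad \ell=\log(1/\rho)-1,\qquad D=d\log(2/\delta).$$
The polytope $\Theta=\{\theta:|\langle\theta,b\rangle|\le1\text{ for all }b\in\mathcal B\}$ contains $\theta^\star$.

We maintain a convex body $K$, initially $2\Theta$. After learning that $\langle\theta^\star,b\rangle\ge0$, we may **cut by $b$**:
$$K\leftarrow K\cap\{\theta:\langle\theta,b\rangle\ge-\delta\}.$$
The body always contains $\theta^\star+\delta\Theta$. Hence
$$\log\big(\operatorname{vol}(2\Theta)/\operatorname{vol}K\big)\le D. \tag{1}$$

Let $\mu(b)$ be the fraction of the volume of $K$ that a cut by $b$ would remove. We call $K$ **settled** if $\min\{\mu(b),\mu(-b)\}<\rho$ for every $b\in\mathcal B$.

**Lemma 1.** *Let $K$ be settled, with centroid $\bar\theta$. Let $b\in\mathcal B$ and $g=\langle\bar\theta,b\rangle$.*

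1. *If $|g|\le h$, then $|\langle\theta^\star,b\rangle|\le\tau$.*
2. *If $g\ge h$, then $-(3d/\ell)\,g\le\langle\theta^\star,b\rangle\le10d\,g$.*
3. *If $g\ge h$, then a cut by $-b$ keeps at most a fraction $2\rho$ of $K$.*

So predicted near-ties are true near-ties, and contradicting any other prediction removes most of the volume. All proofs are in Appendix A.

## 3 Offline Design and Adaptive Algorithm

### 3.1 An Optimal Design for Signs

Consider a predicted ranking $x_0,\dots,x_M$, with **links** $b_i=x_{i-1}-x_i$. We want to check a few links and conclude that none of the others is badly inverted.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\Delta\in(0,1)$, let $b_1,\dots,b_M\in\mathbb R^d$ all have positive inner product with some fixed vector, and put $s=\sum_ib_i$. There are a probability vector $w$ and a set $I\subseteq[M]$ with*
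$$|I|\le(C_1/\Delta)^{(d-2)/2}$$
*such that every $\theta$ with $\langle\theta,b_i\rangle\ge0$ for all $i\in I$ satisfies $\langle\theta,s\rangle\ge0$ and*
$$-\Delta\,w_j\langle\theta,s\rangle\le\langle\theta,b_j\rangle\le2d\,w_j\langle\theta,s\rangle\qquad\text{for all }j\in[M].$$

The weights have the form $w_i=\langle z,b_i\rangle$, where $z$ minimizes the volume of the cone generated by the links, truncated by a hyperplane through $s$. As in the Kiefer–Wolfowitz theorem, optimality for a volume criterion gives a uniform bound. Here the optimality condition says that $s$ is the centroid of the truncating section.

The theorem explains the exponent in $\Phi$. A stretch of total weight $\varepsilon/\Delta$ contains no inversion larger than $\varepsilon$, so it remains to order about $\Delta/\varepsilon$ stretches. Balancing this number against $\Delta^{-(d-2)/2}$ gives $\Delta\asymp\varepsilon^{2/d}$.

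### 3.2 ODAR: Optimal Design for Active Ranking

To avoid a logarithmic cost per insertion, we use a version of an argument of Fredman (1976). A **crossing task** consists of an item $y$ and a sequence $u_1,\dots,u_q$ of other items, not necessarily sorted. It asks for $j\in\{0,\dots,q\}$ with $u_j\succ y\succ u_{j+1}$. Here $u_0$ and $u_{q+1}$ are sentinels above and below every item. Insertion sort on $n$ items consists of $n$ crossing tasks.

**Lemma 2.** *Any $t$ adaptively chosen crossing tasks on a fixed set of $M+1$ items can be solved with at most $2t+4d\log_2(M+1)$ comparisons.*

Assume $\varepsilon\le e^{-12}$, and take $\tau=\varepsilon/6$ and $\rho=\varepsilon^{1/6}$. We distinguish two regimes:

- In **low dimension**, $9C_1\varepsilon^{2/d}<1$. We set $\Delta=9C_1\varepsilon^{2/d}$.
- In **high dimension**, $9C_1\varepsilon^{2/d}\ge1$. We set $\Delta=72d/L$.

Let $\Lambda=20d/\Delta+2$ and $T=\lceil\Lambda D/\ell\rceil$.

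**Algorithm 1: ODAR.** Set $K=2\Theta$ and draw $t^\star$ uniformly from $\{0,\dots,T-1\}$.

1. **Settle.** While some $b\in\mathcal B$ has $\min\{\mu(b),\mu(-b)\}\ge\rho$, compare the corresponding pair and cut according to the answer.

2. **Predict.** Scan $\mathcal A$ in decreasing order of $\langle\bar\theta,\cdot\rangle$. Keep the first item, and keep each later item whose predicted reward is at least $h$ below that of the last kept item. Attach every other item to the last kept item before it. Call the kept items $x_0,\dots,x_M$. If $M=0$, return any ordering.

3. **Design.** In low dimension, take $w$ and $I$ from Theorem 1 and compare $x_{i-1}$ with $x_i$ for each $i\in I$. In high dimension, take $w_i=\langle\bar\theta,b_i\rangle/\langle\bar\theta,x_0-x_M\rangle$ and make no comparison.

4. **Check.** Put $W_i=\sum_{j\le i}w_j$. Group the $x_i$ into *blocks* by the value of $\lfloor W_i\Delta/\tau\rfloor$. The first and last items of each block are its *pivots*. Arrange the pivots by index in a balanced binary search tree.

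   A *spot check* compares a uniformly random pivot with all its ancestors. Make spot checks until $t^\star$ of them have been made since the start of the run. In low dimension with $d\le4$, compare all consecutive pivots instead.

   A *surprise* is an answer $x_j\succ x_i$ with $j>i$. At any surprise in Step 3 or 4, cut by $x_j-x_i$ and return to Step 1.

5. **Merge**, using Lemma 2 throughout.
   - Sort the pivots. Call a pivot *good* if its order relative to each ancestor is the predicted one. Call a block good if its pivots are good. The items of good blocks, in index order, form the *backbone*.
   - Split every other block into *cells* by the value of $\lfloor20dW_i/\tau\rfloor$. Let $Y$ contain one representative of each cell.
   - Sort $Y$. Insert each $y\in Y$ into a gap of the backbone by a crossing task. Representatives sharing a gap keep their sorted order.
   - Place each remaining $x_i$ at the position of its cell's representative. Place each attached item at the position of its kept item. Return this ordering, breaking ties arbitrarily.

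**Theorem 2.** *For all $d\ge3$ and $\varepsilon\in(0,1/2]$,*
$$Q(d,\varepsilon)=O(d/\varepsilon+d\log d).$$
*If moreover $\varepsilon\le(\log d)^{-3}$, then $Q(d,\varepsilon)=O(\Phi(d,\varepsilon))$.*

### 3.3 Extensions and the Fully Offline Scenario

*Ranking by distance.* In the model of Jamieson and Nowak, points $x\in\mathbb R^k$ are ranked by their distance to an unknown point $z$. Up to a constant, $-\|x-z\|^2$ is linear in $(x,\|x\|^2)$, so Theorem 2 applies with $d=k+1$. In particular, $O(\varepsilon^{-1/3})$ comparisons rank any planar set to within a fraction $\varepsilon$ of the range of squared distances.

*Noisy answers.* Suppose each answer is independently correct with probability at least $1/2+\gamma$. Repeat the $j$-th comparison $O(\gamma^{-2}\log(2j/\alpha))$ times and take the majority. By Hoeffding's inequality and a union bound, this reproduces the noiseless run with probability at least $1-\alpha$.

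*One batch.* Each design in Step 3 is queried offline, but it depends on the predicted order. Some adaptivity of this kind is necessary.

**Proposition 1.** *Let $\varepsilon\le1/24$. On some pool in $\mathbb R^d$, every non-adaptive algorithm that is $\varepsilon$-accurate with probability at least $2/3$ for each $\theta^\star$ makes at least $2^{(d-2)/2}/3$ comparisons in expectation.*

## 4 Lower Bound

The hard pool is a polygonal path whose links point in well-separated directions. We use the following standard packing bound.

**Lemma 3.** *For $p\ge3$ and $\varphi\in(0,1/2]$, there are at least $(2\varphi)^{-(p-2)/2}$ unit vectors in $\mathbb R^{p-1}$ with pairwise inner products at most $1-\varphi$.*

Separation allows a reward to invert one link without changing any other comparison. In high dimension we concatenate about $d/L$ such paths in disjoint coordinates. Signs do not reveal which path carries most of the reward range, so the learner must check all of them.

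**Theorem 3.** *For all $d\ge3$ and $\varepsilon\in(0,1/2]$,*
$$Q(d,\varepsilon)=\Omega\big(\Phi(d,\varepsilon)+d\log d\big).$$
*For $\varepsilon\le e^{-12}$, the bound $\Omega(\Phi(d,\varepsilon))$ also holds for algorithms that may fail with probability $1/3$.*

**Corollary 1.** *For $d\ge3$ and $\varepsilon\in(0,1/2]$,*
$$Q(d,\varepsilon)=\begin{cases}\Theta(\Phi(d,\varepsilon))&\text{if }\varepsilon\le(\log d)^{-3},\\ \Theta(d\log d)&\text{if }\varepsilon\ge(\log d)^{-1}.\end{cases}$$

Between these two ranges, Theorems 2 and 3 place $Q$ between $\Omega(d/(\varepsilon L))$ and $O(d/\varepsilon)$, where $L\le3\log\log d$. We do not close this gap.

## 5 Related Work

The closest work on our problem is that of Jamieson and Nowak (2011), whose average-case analysis has been re-examined by Bodini (2026). Ranking with a tolerance on each inversion is standard in models without features (Falahatgar et al., 2017), where the cost necessarily grows with the number of items.

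Worst-case guarantees with features are known for other tasks. Nanongkai et al. (2012) find a near-best item with $O(d\log(d/\varepsilon))$ comparisons, but they use synthetic items. Kane et al. (2017) introduce the inference dimension for classification with comparisons. Zhang et al. (2023) adapt it to find a near-best item with $O(d\log^2(d/\varepsilon)\log N)$ comparisons inside the pool. Theorem 3 shows that ranking cannot have such a polylogarithmic dependence on $1/\varepsilon$. Cohen-Addad et al. (2025) sort any subset of $\{0,1\}^d$ with $O(dW\log(dW))$ comparisons when the weights are integers bounded by $W$. Their method learns from exact ties, which need not occur in our setting.

An optimal design on pair differences is also used by Scheid et al. (2024), building on Kiefer and Wolfowitz (1960). They also mention multidimensional binary search (Lobel et al., 2018) as a possible way to select pairs. They do not study sign feedback or ranking.

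Several of our tools are classical.

- Studying balanced comparisons through the centroid of a convex body goes back to Kahn and Linial (1991).
- The integral in the proof of Theorem 1 is the characteristic function of a cone (Vinberg, 1963). The support bound rests on a theorem of Naszódi, Nazarov and Ryabogin (2020).
- Cap estimates like those in Lemma 1 are used for polytope approximation by Naszódi (2019).
- The spot check is the sortedness test of Ergün et al. (2000).
- Hiding one exception behind a common ordering is the idea behind the lower bounds of Kane et al. (2017).

## 6 Conclusion

We determined the worst-case number of comparisons needed to rank an arbitrary pool approximately under a linear reward. The rate is $\varepsilon^{-(1-2/d)}$ up to dimension $\log(1/\varepsilon)$, and $d/(\varepsilon\log(1/\varepsilon))$ beyond it, provided $\varepsilon\le(\log d)^{-3}$. Optimal design therefore removes the dependence on pool size even when feedback carries no magnitudes.

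Three questions remain: closing the $\log\log d$ gap at coarse accuracy, computing the design efficiently, and finding the least number of batches that attains the optimal rate.

## Appendix A. Proofs

The external results used below are stated in Appendix B.

### Proof of Lemma 1

The case $b=0$ is trivial. Let $\mathbb P$ be the uniform distribution on $K$. Consider first any $b\ne0$ with $\mu(b)<\rho$. Put $F(\theta)=\langle\theta,b\rangle+\delta$ and $\bar F=F(\bar\theta)$. Let $F_-$ and $F_+$ be the minimum and maximum of $F$ on $K$.

We have $\mathbb P(F\le0)<\rho<1/e$. So $F_+>0$, and Theorem B.1 gives $\bar F\ge0$.

For $0\le t\le F_+$, the homothety of ratio $1-t/F_+$ centered at a maximizer of $F$ maps $K\cap\{F\ge0\}$ into $K\cap\{F\ge t\}$. Therefore
$$\mathbb P(F\ge t)\ge(1-\rho)(1-t/F_+)^d\ge1-\rho-dt/F_+. \tag{2}$$
At $t=\bar F$, the left side is at most $1-1/e$ by Theorem B.1. Since $1/e-\rho\ge1/5$, we get $F_+\le5d\bar F$.

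If $F_-<0$, the homothety of ratio $|F_-|/(|F_-|+\bar F)$ centered at a minimizer maps $K\cap\{F\le\bar F\}$ into $K\cap\{F\le0\}$. Hence
$$\rho>e^{-1}(1+\bar F/|F_-|)^{-d}\ge\exp(-1-d\bar F/|F_-|),$$
which gives $|F_-|\le d\bar F/\ell$. As $\theta^\star\in K$, we conclude that
$$-(d/\ell)\bar F\le F(\theta^\star)\le5d\bar F. \tag{3}$$

*Part 1.* Since $K$ is settled, we may replace $b$ by $-b$ if necessary so that $\mu(b)<\rho$. Then $\bar F\le2h$. Using $\ell\ge1$ in (3) gives $-2dh-\delta\le\langle\theta^\star,b\rangle\le10dh=\tau$.

*Part 2.* Since $g>\delta$, Theorem B.1 gives $\mu(-b)\ge1/e$. Thus $\mu(b)<\rho$. Apply (3), using $\bar F\le2g$ and $\delta\le\rho g\le g/\ell$.

*Part 3.* Again $\mu(b)<\rho$, and $F_+\ge h\ge2\delta$. The cut keeps $\{F\le2\delta\}$. By (2), this set has probability at most $\rho+2d\delta/h=2\rho$. ∎

### Proof of Theorem 1

Work in the span $E$ of the $b_i$, which has dimension $k+1\le d$. If $k=0$, write $b_i=w_is$ and take $I=\{1\}$. Assume now that $k\ge1$, and let $\mathcal C$ be the cone generated by the $b_i$.

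*The weights.* On the nonempty open cone $Z=\{z\in E:\langle z,b_i\rangle>0\text{ for all }i\}$, define the smooth function
$$\psi(z)=\log\int_{\mathcal C}e^{-\langle z,x\rangle}\,dx+(k+1)\langle z,s\rangle .$$

At a boundary point of $Z$, some $\langle z,b_i\rangle$ vanishes. The integrand is then invariant along the ray $b_i$, so the integral is infinite. By Fatou's lemma, $\psi$ tends to infinity at the boundary.

For constants $c,c'>0$ depending on the $b_i$, the integral is at least $c\|z\|^{-(k+1)}$, and $\langle z,s\rangle=\sum_i|\langle z,b_i\rangle|\ge c'\|z\|$. So $\psi$ also tends to infinity as $\|z\|\to\infty$. It therefore has a minimizer $z\in Z$.

The equation $\nabla\psi(z)=0$ says that the density proportional to $e^{-\langle z,x\rangle}$ on $\mathcal C$ has mean $(k+1)s$. Let $S=\mathcal C\cap\{\langle z,\cdot\rangle=1\}$. Under this density $x=tv$, where $v$ is uniform on $S$ and $t$ is an independent Gamma variable with mean $k+1$. Hence $s$ is the centroid of $S$.

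Set $w_i=\langle z,b_i\rangle$ and $v_i=b_i/w_i$. Then $\sum_iw_i=\langle z,s\rangle=1$ and $S=\operatorname{conv}\{v_i\}$.

*The support.* Apply Theorem B.3 to $S$ with $\gamma=\Delta/2$. It gives a polytope $P$ with
$$s+(1-\gamma)(S-s)\subseteq P\subseteq S.$$
By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $k+1$ of the $v_i$. Let $I$ collect their indices. Then
$$|I|\le dC_0^d(2/\Delta)^{(d-2)/2}\le(C_1/\Delta)^{(d-2)/2},\qquad C_1=2(2C_0)^6,$$
where we used $d\le2^d$ and $d\le3(d-2)$.

*The guarantee.* Suppose $\langle\theta,b_i\rangle\ge0$ for $i\in I$. Then $\theta$ is nonnegative on $P$, so $\sigma=\langle\theta,s\rangle\ge0$. Every $v\in S$ satisfies $(1-\gamma)\langle\theta,v\rangle+\gamma\sigma\ge0$, and hence
$$\langle\theta,v\rangle\ge-\Delta\sigma.$$
By Theorem B.2, the point $s-(v-s)/k$ also lies in $S$. Applying the last inequality to it gives
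$$\langle\theta,v\rangle\le(1+k+k\Delta)\sigma\le2d\sigma.$$
Take $v=v_j$ and multiply both bounds by $w_j$. ∎

### Proof of Lemma 2

The order $\succ$ on the $M+1$ items is determined by the signs of $M(M+1)/2$ linear forms in $\theta^\star$. By Theorem B.4, at most $(M+1)^{2d}$ orders are possible. Maintain the set of those consistent with the answers so far.

For a given task, let $p_j$ be the fraction of these orders in which $u_j\succ y$. Since $p_0=1$ and $p_{q+1}=0$, some $j$ has $p_j\ge1/2>p_{j+1}$. Compare $y$ with $u_j$ and $u_{j+1}$, skipping sentinels.

Either this solves the task, or at least half of the remaining orders are eliminated and we try again. The second outcome occurs at most $2d\log_2(M+1)$ times over all tasks. ∎

### Proof of Theorem 2

We first analyze ODAR for $\varepsilon\le e^{-12}$. Its parameters satisfy
$$\ell=L/6-1\ge L/12,\qquad D=d\log(240d^2\varepsilon^{-7/6})\le2d\log(d/\varepsilon).$$

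**Number of cuts.** Each comparison in Step 1 lowers $\log\operatorname{vol}K$ by at least $\rho$. By (1), there are at most $D/\rho$ such comparisons in the whole run.

At a surprise, $K$ is settled and the predicted gap is at least $h$. By Lemma 1(3), the cut lowers $\log\operatorname{vol}K$ by at least $\log(1/(2\rho))\ge\ell$. So there are at most $D/\ell$ surprises, and the algorithm terminates.

**Bounds on the links.** Since $\bar\theta\in2\Theta$, we have $\langle\bar\theta,x_0-x_M\rangle\le2$ and $M\le2/h$. Whenever Step 3 ends without a surprise,
$$-\Delta w_i\le r(x_{i-1})-r(x_i)\le20d\,w_i\qquad\text{for all }i. \tag{4}$$
In low dimension, this follows from Theorem 1 and $\langle\theta^\star,s\rangle\le1$. In high dimension, it follows from Lemma 1(2), because $\langle\bar\theta,b_i\rangle\le2w_i$ and $6d/\ell\le72d/L$.

In both regimes $\Delta\le20d$. Summing (4) therefore gives two facts:

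- Within a block, a later item exceeds an earlier one in reward by at most $\tau$.
- Within a cell, all rewards differ by at most $\tau$.

There are at most $\bar n=2\Delta/\tau+2$ pivots, and each block has at most $\Lambda$ cells.

**Correctness.** By Lemma 1(1), each attached item has reward within $\tau$ of its kept item. This covers the case $M=0$.

Any two good pivots are in their predicted order, as one sees by passing through their lowest common ancestor in the tree. Let $u$ precede $u'$ in the backbone. If they lie in different blocks, pass from $u$ to the last pivot of its block, then to the first pivot of the block of $u'$, and then to $u'$. This shows that
$$r(u')\le r(u)+2\tau, \tag{5}$$
and the same bound holds within one block.

Each $y\in Y$ is inserted between backbone items $u_j\succ y\succ u_{j+1}$. Consider two items of the merged list that are not both representatives in the same gap. If the earlier one is in $Y$, replace it by its right backbone neighbor, which does not increase its reward. If the later one is in $Y$, replace it by its left backbone neighbor, which does not decrease its reward. The resulting backbone items are equal or in the same order, so (5) extends to this pair. Representatives in the same gap are exactly sorted.

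Finally, every item of $\mathcal A$ is placed at the position of an item of the merged list whose reward is within $2\tau$ of its own. Every inversion is therefore at most $6\tau=\varepsilon$.

**Size of $Y$.** If consecutive pivots are compared in Step 4, all pivots are good on reaching Step 5, and $Y$ is empty.

Otherwise, consider the run in which spot checks continue indefinitely. Let $\beta_t$ be the fraction of pivots that are not good just before spot check $t+1$, with $\beta_t=0$ if the run has already ended in Step 2. Given the past, that check causes a surprise with probability $\beta_t$. Hence
$$\sum_{t<T}\mathbb E\beta_t\le D/\ell.$$
Since $t^\star$ is uniform and independent of this run, $\mathbb E\beta_{t^\star}\le D/(\ell T)\le1/\Lambda$. It follows that
$$\mathbb E|Y|\le\Lambda\bar n\,\mathbb E\beta_{t^\star}\le\bar n.$$

Step 5 uses at most $\bar n+2|Y|$ crossing tasks. By Lemma 2, its expected cost is $O(\Delta/\varepsilon+d\log(d/\varepsilon))$.

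**Total in low dimension.** Here $d\le L$, so $D\le4dL$ and there are at most $48d$ surprises.

- Step 1 costs at most $4L^2\varepsilon^{-1/6}=O(\varepsilon^{-1/3})$.
- Each design has at most $3^{-(d-2)}\varepsilon^{-(1-2/d)}\le\varepsilon^{-(1-2/d)}/d$ pairs. Step 3 therefore costs at most $49\varepsilon^{-(1-2/d)}$ in total.
- If $d\le4$, Step 4 costs $O(\bar n)=O(\varepsilon^{-(1-2/d)})$ in total.
- If $d\ge5$, Step 4 makes $O(d^2\varepsilon^{-2/d})$ spot checks, each costing $O(L)$. The total is $O(L^3\varepsilon^{-2/5})=O(\varepsilon^{-3/5})$.
- Step 5 costs $O(\varepsilon^{-(1-2/d)}+L^2)$ in expectation.

Each of these terms is $O(\varepsilon^{-(1-2/d)})$.

**Total in high dimension.** Here $\Lambda\le L$, so $T\le12D+1$. Each spot check costs $O(\log(d/\varepsilon))$. The expected total is
$$O\!\left(\frac{d}{\varepsilon L}+d\,\varepsilon^{-1/6}\log\frac d\varepsilon+d\log^2\frac d\varepsilon\right).$$
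If $\log d\le\varepsilon^{-1/3}$, the last two terms are $O(d\varepsilon^{-2/3})=O(d/(\varepsilon L))$. Since $\varepsilon^{2/d}\ge1/(9C_1)$ in this regime, the total is $O(\Phi)$.

**The first bound.** For any $\varepsilon\le1/2$, run Steps 1 and 2 with $\tau=\varepsilon/6$ and $\rho=e^{-2}$, and take the high-dimensional weights. Lemma 1(2) gives $|r(x_{i-1})-r(x_i)|\le20dw_i$. Split the whole sequence into at most $20d/\tau+1$ cells and sort one representative of each by Lemma 2.

Every item has reward within $2\tau$ of its representative, so the resulting ordering is $\varepsilon$-accurate. The cost is
$$O(d/\varepsilon+d\log(d/\varepsilon))=O(d/\varepsilon+d\log d).$$

This also gives the second bound in the remaining case $e^{-12}<\varepsilon\le(\log d)^{-3}$, where $d$ and $1/\varepsilon$ are bounded by absolute constants. ∎

### Proof of Lemma 3

Take a maximal family of unit vectors with pairwise inner products at most $1-\varphi$. The caps of angular radius $\alpha=\arccos(1-\varphi)$ around them cover the sphere $S^{p-2}$.

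The substitution $\sin t=\sin\alpha\sin u$ has $dt\le\sin\alpha\,du$, so
$$\int_0^\alpha\sin^{p-3}t\,dt\le(\sin\alpha)^{p-2}\int_0^{\pi/2}\sin^{p-3}u\,du .$$
Each cap therefore has normalized measure at most $(\sin\alpha)^{p-2}\le(2\varphi)^{(p-2)/2}$. ∎

### Proof of Proposition 1

Take the vectors $z_i$ of Lemma 3 with $p=d$ and $\varphi=1/4$. Let the pool consist of $0$ and the points $a_i=(1,z_i)$.

The parameters $\theta_i^\pm=(-1\pm1/8,\,z_i)$ give the same answer on every pair except $(0,a_i)$. On that pair the gap is $\pm1/8$, while the range is less than $3$. The two parameters thus require opposite orders of $0$ and $a_i$.

The batch must therefore contain this pair with probability at least $1/3$. Its distribution does not depend on $\theta^\star$, so we may sum over $i$. ∎

### Proof of Theorem 3

**The term $d\log d$.** Take $\mathcal A=\{e_1,\dots,e_d\}$ and parameters with distinct coordinates. The answers depend only on the permutation of the coordinates. For each permutation and each adjacent pair in it, some consistent parameter gives that pair a gap larger than $R/2$.

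An always accurate algorithm must therefore output the exact permutation. This takes at least $\log_2d!$ comparisons on average. If $\varepsilon>e^{-12}$, then $\Phi=O(d)$ and the proof is complete.

**The pool.** Assume $\varepsilon\le e^{-12}$, and set
$$p=\min\{d,\lceil L\rceil\},\qquad q=\lfloor d/p\rfloor,\qquad\varphi=\tfrac12\varepsilon^{2/p},\qquad m=\big\lfloor\varepsilon^{-(1-2/p)}/50\big\rfloor.$$
Since $p\ge3$, we have $\varepsilon^{-(1-2/p)}\ge e^4>50$. Hence
$$m\ge\max\{1,\ \varepsilon^{-(1-2/p)}/100\},\qquad 7m\varepsilon<\varphi/3. \tag{6}$$

Lemma 3 provides unit vectors $z_1,\dots,z_m\in\mathbb R^{p-1}$ with pairwise inner products at most $1-\varphi$. Choose $q$ disjoint groups of $p$ coordinates. In each group, form the sequence of links
$$(1,0),\ (1,z_1),\ \dots,\ (1,z_m),\ (1,0).$$
Call the $m$ middle links *inner*. Concatenate the $q$ sequences into $b_1,b_2,\dots$, and define the pool by $x_0=0$ and $x_j=x_{j-1}-b_j$.

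The *reference answers* are $r(x_i)>r(x_j)$ for all $i<j$.

**Two parameters for each inner link.** Fix an inner link $(1,z_i)$ in one group. On every other group, let the parameter be $(\eta,0)$, with $\eta>0$ so small that those groups have total reward drop at most $1$. On the chosen group, use either
$$\theta^+=(1,0)\qquad\text{or}\qquad\theta^-=(1-\varphi/3,\,-z_i).$$
In both cases $R\le2(m+2)+1\le7m$.

Under $\theta^+$, every answer is the reference answer, and the chosen link has drop $1$.

Under $\theta^-$, the chosen link has drop $-\varphi/3$. Every other link of its group has drop at least $2\varphi/3$, and all remaining links have positive drop. Any longer stretch of links that contains the chosen one also contains one of its neighbors in the same group, so its total drop is positive. The only answer that differs from the reference is therefore the comparison of the two endpoints of the chosen link.

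By (6), the gap between these endpoints exceeds $\varepsilon R$ under both parameters. An accurate ordering must place them in opposite orders in the two cases.

**Counting comparisons.** Consider an algorithm that succeeds with probability at least $2/3$ for every parameter. Run it under $\theta^+$ and $\theta^-$ with the same random bits. The runs agree until the chosen pair is compared, yet their outputs must differ with probability at least $1/3$.

Under the reference answers, each of the $mq$ inner links is thus compared with probability at least $1/3$. The expected number of comparisons is at least $mq/3$.

If $d\le\lceil L\rceil$, then $p=d$ and $\Phi\le3\varepsilon^{-(1-2/d)}\le300m$.

Otherwise $q\ge d/(4L)$ and $\varepsilon^{2/p}\ge e^{-2}$, so $mq\ge d/(400e^2\varepsilon L)$, while $\Phi\le2d/(\varepsilon L)$.

In both cases $mq=\Omega(\Phi)$. ∎

## Appendix B. Supplementary Theorems

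In the first three statements, $S\subset\mathbb R^k$ is a convex body with centroid $c$.

**Theorem B.1** (Grünbaum, 1960). *Every closed halfspace containing $c$ contains at least a fraction $1/e$ of the volume of $S$.*

**Theorem B.2** (Minkowski–Radon). *For every $v\in S$, the point $c-(v-c)/k$ lies in $S$.*

**Theorem B.3** (Naszódi, Nazarov and Ryabogin, 2020). *There is an absolute constant $C_0\ge2$ such that, for every $\gamma\in(0,1/2)$, some polytope $P$ with at most $C_0^k\gamma^{-(k-1)/2}$ vertices satisfies*
$$c+(1-\gamma)(S-c)\subseteq P\subseteq S.$$

**Theorem B.4** (Faces of a hyperplane arrangement). *Any $n$ linear forms on $\mathbb R^d$ realize at most $\sum_{i=0}^d2^i\binom ni\le(2n+1)^d$ sign vectors in $\{-1,0,1\}^n$.*
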